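# Cube-Root Regret per Agent in Distributed Online Exp-Concave Optimization With Locally Coupled Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For a single learner, exp-concave losses admit the same logarithmic regret as strongly convex ones. This paper determines how much of that advantage survives on an arbitrarily large network. Each agent chooses one block of the decision from a compact convex set. Its Lipschitz, exp-concave loss depends on its own block and those of a bounded number of neighbors. The communication digraphs may be time-varying and unbalanced, provided that each agent hears each neighbor at least once every $B$ rounds. We give a distributed Newton step algorithm whose regret per agent over $T$ rounds is $\mathcal O((T\log T)^{1/3})$, with no dependence on the network size or spectral gap. Agents keep their Newton matrices private and need no out-degree information. Conversely, on paths and grids of side at least $3T^{1/3}$, every algorithm has worst-case regret $\Omega(T^{1/3})$ per agent, even for least-squares losses and with unlimited messages. For least squares with fixed measurement matrices, the size-independent minimax rate is exactly $\Theta(T^{1/3})$. Finally, for unit-ball decisions and unlimited messages, we determine the minimax regret of every connected bounded-degree network up to factors polylogarithmic in its size and in $T$.

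**INDEX TERMS** Distributed online optimization, exp-concave losses, online Newton step, large-scale networks, minimax regret, time-varying unbalanced digraphs.

## I. INTRODUCTION

Online gradient descent has regret $\mathcal O(\sqrt T)$ for convex losses and $\mathcal O(\log T)$ for strongly convex losses [2], [3]. Many losses in estimation are curved only in the directions being measured. They are exp-concave without being strongly convex, and the online Newton step restores logarithmic regret for them [3]. It is natural to ask whether exp-concavity can replace strong convexity in a multi-agent system as well.

Yan et al. [4] obtained distributed versions of the two first-order rates, and Wan et al. [5] made their dependence on the network nearly optimal. Chu [6] proposed a distributed online Newton step. Wu and Tian [1], whose paper is our starting point, proposed a version for time-varying unbalanced digraphs in which agents exchange vectors and keep private Newton matrices. They state logarithmic bounds on both regret and cumulative disagreement. Their identity (16) interchanges the matrices of different agents, which is not valid in general, and we use none of their results. A further obstacle to gradient rescaling on such digraphs is discussed in [7].

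Qiu, Zhang and Wan [8] recently proved regret $\mathcal O(nm\gamma^{-1/2}\log^2T)$ for $n$ agents, dimension $m$ and a fixed undirected network with spectral gap $\gamma$, together with a nearly matching lower bound. In their formulation, each agent's decision is charged the loss of the whole network.

Even after division by $n$, these Newton-type bounds deteriorate as the network grows. In many large systems, however, a loss involves only a few nearby variables. Estimation from relative measurements is a standard example [9]. Online problems in which each agent controls part of the decision were studied by Raginsky et al. [10] for convex losses. Lin et al. [11] obtained competitive ratios for strongly convex node costs with predictions.

When the coupling is local, a projected gradient step needs only data from neighbors. The rates $\sqrt T$ and $\log T$ therefore hold per agent on networks of any size. A Newton step is different, because the inverse of a sparse matrix is dense. To our knowledge, no size-independent bound better than $\mathcal O(\sqrt T)$ was available for exp-concave losses, and a logarithmic one had not been ruled out.

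We show that the correct exponent is $1/3$. The results assume bounded degree, bounded decision sets and gradients, and bounded intercommunication intervals between neighbors.

1. A Newton step algorithm with private matrices and messages of size independent of $n$ has regret $\mathcal O((T\log T)^{1/3})$ per agent on every network. The logarithm disappears for least squares with fixed measurement matrices (Theorem 2).
2. On sufficiently large paths and grids, every algorithm has worst-case regret $\Omega(T^{1/3})$ per agent for least-squares losses (Theorem 3). A central coordinator achieves $\mathcal O(\log T)$ on the same losses.
3. With unit-ball decisions and unlimited messages, the minimax regret of each connected network equals the value of a graph partition problem, up to polylogarithmic factors in $n$ and $T$ (Theorem 4).

The exponent $1/3$ also governs the consensus setting of [1] when the disagreement between neighbors is added to the regret (Example 2).

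Simchowitz [12] found the same exponent for a single exp-concave learner that pays for moving its decision. There is no movement cost here, and the obstruction is the finite speed of information. We borrow the accelerated scheme of [13], [14], blocking with accelerated communication from [5], interleaving for delayed feedback from [15], and ball growing from [16], [17]. Repeating a loss until it can cross the network is the lower-bound device of [5], [8]. The main new ingredients are an agreement step whose error is paid for by the Newton potential, and a family of measurements that is strongly correlated in time while its gradient is locally unpredictable.

Section II formulates the problem. Section III contains the algorithm and the main theorems. Section IV works out three examples, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. For $H\succ0$, the projection onto a closed convex set $\mathcal Z$ in this norm is $\Pi^H_{\mathcal Z}$. It does not increase the $H$-distance to any point of $\mathcal Z$. For a vertex set $S$ of a graph, $\partial S$ is the set of edges with exactly one end in $S$.

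Independent uniform signs $\sigma_1,\dots,\sigma_N$ satisfy the Khintchine inequality [18]

$$\mathbb E|\sigma_1+\dots+\sigma_N|\ge\sqrt{N/2}.\tag{1}$$

### B. DISTRIBUTED ONLINE OPTIMIZATION WITH LOCAL COUPLING

Let $\Gamma$ be a connected undirected graph on $V=\{1,\dots,n\}$. All graph distances refer to $\Gamma$. The set $N_i$ consists of $i$ and its neighbors, and $|N_i|\le d$.

In round $t$, agent $i$ chooses $x_i(t)\in\mathcal X_i\subset\mathbb R^m$. It then receives a loss $f_{t,i}$ on $\mathcal Z_i=\prod_{j\in N_i}\mathcal X_j$, together with a subgradient $\nabla_{t,i}$ at $x_{N_i}(t)=(x_j(t))_{j\in N_i}$. The subgradient is a fixed function of the loss and the point. The round ends with one broadcast. With $F_t(x)=\sum_if_{t,i}(x_{N_i})$, the regret is

$$R_T=\sum_{t=1}^TF_t(x(t))-\min_{x\in\prod_i\mathcal X_i}\sum_{t=1}^TF_t(x).\tag{2}$$

We call $R_T/n$ the regret per agent.

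*Assumption 1:* Each $\mathcal X_i$ is nonempty, compact and convex, and each $\mathcal Z_i$ has diameter at most $D$.

*Assumption 2:* Each $f_{t,i}$ is $L$-Lipschitz and $\alpha$-exp-concave, meaning that $e^{-\alpha f_{t,i}}$ is concave. Also $\|\nabla_{t,i}\|\le L$.

*Lemma 1 [3]:* Under Assumptions 1 and 2, let $\beta=\frac12\min\{\frac1{4LD},\alpha\}$ and $Q_{t,i}=\nabla_{t,i}\nabla_{t,i}^\top$. For $z=x_{N_i}(t)$ and every $u\in\mathcal Z_i$,

$$f_{t,i}(z)-f_{t,i}(u)\le\nabla_{t,i}^\top(z-u)-\frac\beta2\|z-u\|^2_{Q_{t,i}},\qquad \nabla_{t,i}\nabla_{t,i}^\top\preceq Q_{t,i}\preceq L^2I.\tag{3}$$

*Proof:* The usual argument covers subgradients. Put $s=2\beta\nabla_{t,i}^\top(u-z)$, so $|s|\le1/4$. The function $e^{-2\beta f_{t,i}}$ is concave, and the directional derivative of $f_{t,i}$ at $z$ along $u-z$ is at least $\nabla_{t,i}^\top(u-z)$. Hence $e^{-2\beta(f_{t,i}(u)-f_{t,i}(z))}\le1-s$. Now use $-\log(1-s)\ge s+s^2/4$. ∎

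We say that the losses have *fixed design* if

$$f_{t,i}(z)=\tfrac12\|C_iz-b_{t,i}\|^2,$$

where $\|C_iz-b_{t,i}\|\le Y$ on $\mathcal Z_i$ and $Y\|C_i\|\le L$. Expanding the square shows that (3) then also holds with $Q_{t,i}=Y^2C_i^\top C_i$ and $\beta=\min\{Y^{-2},\frac1{8LD}\}$. A similar use of design matrices appears in [12]. In both cases $\beta\le\frac1{8LD}$.

*Remark 1:* The square of a convex function with values in $[0,Y]$ is $\frac1{2Y^2}$-exp-concave, because $e^{-s^2/(2Y^2)}$ is concave and decreasing on $[0,Y]$. A sum of at most $d$ functions, each $\alpha$-exp-concave, is $(\alpha/d)$-exp-concave, because a geometric mean of positive concave functions is concave.

### C. COMMUNICATION NETWORK

The broadcast of agent $j$ in round $t$ reaches agent $i$ if $(j,i)$ is an arc of a digraph $G(t)$. Agents share a clock and can identify the sender of a message. A sender does not know who hears it, and $G(t)$ need not be balanced or connected.

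*Assumption 3:* Arcs of $G(t)$ join neighbors in $\Gamma$. Every ordered pair of neighbors is an arc at least once in every $B$ consecutive rounds.

This is the bounded intercommunication condition of [19], imposed on the coupled pairs. It is stronger than the joint strong connectivity of [1], under which the delay between coupled agents can grow with $n$.

The horizon and the constants in the assumptions are known to the agents. Our algorithms are deterministic, and their bounds hold for every admissible sequence of losses and digraphs. Our lower bounds use losses fixed in advance. They apply to algorithms with shared randomness, unlimited messages and full knowledge of the network.

## III. MAIN RESULTS

### A. DISTRIBUTED NEWTON STEP ALGORITHM WITH ACCELERATED AGREEMENT

Each agent keeps copies of the variables in its loss. A point of $\mathcal Z=\prod_i\mathcal Z_i$ is written $z=(z_i)_{i\in V}$, where $z_i=(z_i^j)_{j\in N_i}$. Define

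$$\varphi(z)=\frac12\sum_{i\in V}\sum_{j\in N_i}\|z_i^j-z_j^j\|^2.$$

Call $z$ *consistent* if $\varphi(z)=0$. The consistent points of $\mathcal Z$ are exactly the lifts $(x_{N_i})_{i\in V}$ of joint decisions $x$.

The Hessian of $\varphi$ is a direct sum of Laplacians of stars with at most $d$ vertices. Thus $\varphi$ is convex and $\nabla\varphi$ is $d$-Lipschitz. Block $i$ of $\nabla\varphi(z)$ depends only on the $z_j$ with $j\in N_i$.

Let $H=\operatorname{diag}(H_1,\dots,H_n)\succeq\epsilon I$. The following routine applies the accelerated method of [13], [14] to $\varphi$ in the metric $H$, and then takes a midpoint.

> **Routine** $\mathrm{AGREE}(w,H,\ell)$
>
> Set $y_0=v_0=\Pi_{\mathcal Z}^H(w)$. For $r=1,\dots,\ell$, with $\theta_r=\frac2{r+1}$ and $a_r=\frac{\epsilon r}{2d}$, set
>
> $$\begin{aligned}q_r&=(1-\theta_r)y_{r-1}+\theta_rv_{r-1},\\ v_r&=\Pi^H_{\mathcal Z}\big(v_{r-1}-a_rH^{-1}\nabla\varphi(q_r)\big),\\ y_r&=(1-\theta_r)y_{r-1}+\theta_rv_r.\end{aligned}$$
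>
> Return $y=y_\ell$ and $p=(y_\ell+v_\ell)/2$.

The projections split over the agents. In iteration $r$, each agent broadcasts its block of $q_r$ for $B$ rounds. By Assumption 3, it then has the data for its block of $\nabla\varphi(q_r)$. The routine therefore takes $B\ell$ rounds.

Choose positive integers $\ell_k$ with $\ell_k\le\ell_{k+1}\le\ell_k+1$. Divide time into phases $\mathcal T_1,\mathcal T_2,\dots$ of lengths $\tau_k=B\ell_k$. Let $K$ be the phase containing round $T$, and cut that phase off at $T$.

> **Algorithm 1** Distributed Newton Step With Accelerated Agreement
>
> **Input:** $\epsilon$, $\beta$, $(\ell_k)$ and a consistent point $z^0\in\mathcal Z$. For $k=1,2$, set $H_i(k)=\epsilon I$ and $y(k)=p(k)=z^0$.
>
> **For** $k=1,\dots,K$:
>
> 1. Throughout phase $k$, agent $i$ plays its own block $y_i^i(k)$.
> 2. At the end of phase $k$, agent $i$ computes
> $$g_i(k)=\sum_{t\in\mathcal T_k}\nabla_{t,i},\qquad H_i(k+2)=H_i(k)+\frac\beta2\sum_{t\in\mathcal T_k}Q_{t,i},$$
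> $$w_i(k)=p_i(k)-H_i(k+2)^{-1}g_i(k).$$
> 3. During phase $k+1$, the agents compute
> $$(y(k+2),p(k+2))=\mathrm{AGREE}(w(k),H(k+2),\ell_{k+1}).$$

A message holds at most $dm$ numbers, and an agent stores $\mathcal O(d^2m^2)$ numbers. No agent needs to know $n$.

### B. CONVERGENCE OF THE ALGORITHM

*Lemma 2:* For every consistent $u\in\mathcal Z$, the output of $\mathrm{AGREE}(w,H,\ell)$ satisfies

$$\|p-u\|_H^2+\|y-p\|_H^2+\frac{\epsilon\ell(\ell+1)}{4d}\varphi(y)\le\|w-u\|_H^2.\tag{4}$$

*Proof:* Let $A_r=\epsilon r(r+1)/(4d)$. Then $A_r=A_{r-1}+a_r$, $\theta_r=a_r/A_r$ and $dA_r\theta_r^2\le\epsilon$. Let $l_r\le\varphi$ be the linearization of $\varphi$ at $q_r$. Since $y_r-q_r=\theta_r(v_r-v_{r-1})$, smoothness and $H\succeq\epsilon I$ give

$$\begin{aligned}A_r\varphi(y_r)&\le A_rl_r(y_r)+\tfrac12\|v_r-v_{r-1}\|_H^2\\&\le A_{r-1}\varphi(y_{r-1})+a_rl_r(v_r)+\tfrac12\|v_r-v_{r-1}\|_H^2.\end{aligned}$$

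The point $v_r$ minimizes $a_rl_r(v)+\frac12\|v-v_{r-1}\|_H^2$ over $\mathcal Z$. By strong convexity, the last two terms sum to at most

$$a_rl_r(u)+\tfrac12\|v_{r-1}-u\|_H^2-\tfrac12\|v_r-u\|_H^2.$$

As $l_r(u)\le\varphi(u)=0$, summation yields

$$\|v_r-u\|_H^2+2A_r\varphi(y_r)\le\|w-u\|_H^2,\qquad 0\le r\le\ell.\tag{5}$$

The point $y$ is a convex combination of the $v_r$, so $\|y-u\|_H^2\le\|w-u\|_H^2$. Average this inequality with (5) for $r=\ell$, and use

$$\tfrac12\|y-u\|_H^2+\tfrac12\|v_\ell-u\|_H^2=\|p-u\|_H^2+\|y-p\|_H^2.$$

This gives (4). ∎

*Remark 2:* On a large network the routine need not come close to the projection onto the consistent set. Lemma 2 shows that the remaining disagreement is paid for by a decrease in the distance to every comparator. Neither a spectral gap nor any similarity between the $H_i$ is required.

*Theorem 1:* Suppose that Assumptions 1 and 3 and condition (3) hold, and that $\epsilon\ge64d\beta L^2\tau_K$. Then Algorithm 1 satisfies

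$$R_T\le n\epsilon D^2+\frac{16ndB^2L^2K}{\epsilon}+\frac52\sum_{k=1}^K\sum_{i=1}^n\|g_i(k)\|^2_{H_i(k+2)^{-1}}.\tag{6}$$

*Proof:* Let $u$ be the lift of a minimizer in (2). Put $\lambda_k=\epsilon\ell_k^2/(8d)$ and

$$W_k=\|p(k)-u\|^2_{H(k)}+\|y(k)-p(k)\|^2_{H(k)}+\lambda_k\varphi(y(k)).$$

For $k=K+1,K+2$, define $W_k$ by letting the routine run to completion.

Fix $k\le K$ and drop it from the notation. Write $H_+=H(k+2)$, and let $Q$ be block diagonal with blocks $\sum_{t\in\mathcal T_k}Q_{t,i}$. Since $\ell_{k+1}(\ell_{k+1}+1)\ge\ell_{k+2}^2/2$, Lemma 2 gives

$$W_{k+2}\le\|w-u\|_{H_+}^2=\|p-u\|_H^2+\frac\beta2\|p-u\|_Q^2-2g^\top(p-u)+\|g\|^2_{H_+^{-1}}.$$

Let $z$ be the lift of the joint decision played in this phase, and let $R(k)$ be the regret of the phase against $u$. By (3),

$$2R(k)\le2g^\top(z-u)-\beta\|z-u\|_Q^2.$$

Add these inequalities and use $\|p-u\|_Q^2\le2\|z-u\|_Q^2+2\|z-p\|_Q^2$. This gives

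$$2R(k)+W_{k+2}\le\|p-u\|_H^2+\|g\|^2_{H_+^{-1}}+2g^\top(z-p)+\beta\|z-p\|_Q^2.\tag{7}$$

Split $z-p=e+h$, where $e=z-y$ and $h=y-p$. Each agent plays its own copy, so $\|e\|^2=2\varphi(y)$. We have $Q\preceq\tau_kL^2I$ and

$$2\beta\tau_kL^2\le\frac{\epsilon}{32d}\le\min\Big\{\frac{\lambda_k}4,\frac\epsilon2\Big\}.$$

Together with Young's inequality, these bounds give

$$\begin{aligned}\beta\|z-p\|_Q^2&\le\tfrac{\lambda_k}4\|e\|^2+\tfrac12\|h\|_H^2,\\ 2g^\top e&\le\tfrac{\lambda_k}4\|e\|^2+4\|g\|^2/\lambda_k,\\ 2g^\top h&\le\tfrac12\|h\|_H^2+2\|g\|_{H^{-1}}^2.\end{aligned}$$

Moreover $H_+\preceq2H$, so $\|g\|^2_{H^{-1}}\le2\|g\|^2_{H_+^{-1}}$. Finally $\|g\|^2\le nB^2\ell_k^2L^2$. Substitution into (7) yields

$$2R(k)\le W_k-W_{k+2}+5\|g\|^2_{H_+^{-1}}+\frac{32ndB^2L^2}\epsilon.$$

Sum over $k$, using $W_k\ge0$ and $W_1=W_2\le n\epsilon D^2$. ∎

*Remark 3:* The factor $\ell_k^2$ gained by acceleration cancels the squared length of the phase. The first two terms of (6) can therefore be balanced at order $\sqrt K$ per agent. For equal phases, the last term has order $T/K$ up to a logarithm. The choice $K\approx T^{2/3}$ produces the cube root.

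*Theorem 2:* Suppose that Assumptions 1–3 hold.

(a) Take $\beta$ and $Q_{t,i}$ from Lemma 1, and put

$$M=\frac{dm\log(1+T)}\beta,\qquad \ell_*=\Big(\frac{dL^2D^2T}{BM^2}\Big)^{1/3}.$$

With $\ell_k=\ell=\lceil\ell_*\rceil$ and $\epsilon=2B\ell M/D^2$, Algorithm 1 satisfies

$$\frac{R_T}n\le12BM+28\big(dB^2L^2D^2MT\big)^{1/3}.\tag{8}$$

(b) For losses with fixed design, take the corresponding $\beta$ and $Q_{t,i}$. With $\ell_k=\lceil\sqrt k\rceil$ and $\epsilon=16dLB\sqrt K/D$, Algorithm 1 satisfies

$$\frac{R_T}n\le\frac{2d+121}\beta\Big(B+\big(\tfrac32B^2T\big)^{1/3}\Big).\tag{9}$$

*Proof:* (a) Let $\tau=B\ell$. If $T<\tau$, then $R_T/n\le LD\tau\le M\tau$, which implies (8). So assume $T\ge\tau$, and hence $K\le2T/\tau$. The condition on $\epsilon$ in Theorem 1 holds because $64\beta^2L^2D^2\le1\le2m\log(1+T)$.

By Cauchy–Schwarz, $g_i(k)g_i(k)^\top\preceq\tau\sum_{t\in\mathcal T_k}Q_{t,i}$. Applying $1-1/s\le\log s$ to eigenvalues, we obtain

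$$\|g_i(k)\|^2_{H_i(k+2)^{-1}}\le\frac{2\tau}\beta\operatorname{tr}\big(I-H_i(k+2)^{-1}H_i(k)\big)\le\frac{2\tau}\beta\log\frac{\det H_i(k+2)}{\det H_i(k)}.$$

The sums over odd and even $k$ telescope, and all eigenvalues lie in $[\epsilon,\epsilon(1+T)]$. Thus

$$\sum_k\|g_i(k)\|^2_{H_i(k+2)^{-1}}\le4\tau M.\tag{10}$$

Theorem 1 now gives

$$\frac{R_T}n\le12B\ell M+\frac{16dL^2D^2T}{\ell^2M}\le12BM(\ell_*+1)+16BM\ell_*,$$

which is (8).

(b) Since $\tau_k\le2B\sqrt k$ and $\beta\le\frac1{8LD}$, the condition on $\epsilon$ holds. Write $Q_i=Y^2C_i^\top C_i$. Let $\tau'\le\tau_k$ be the actual length of phase $k$, and let $s$ be the total length of the earlier phases of the same parity. Then

$$g_i(k)g_i(k)^\top\preceq\tau'^2Q_i,\qquad H_i(k+2)\succeq\frac\beta2(s+\tau')Q_i.$$

Also $s+\tau_k\ge\frac12\sum_{j\le k}\tau_j\ge Bk^{3/2}/3$. Therefore

$$\|g_i(k)\|^2_{H_i(k+2)^{-1}}\le\frac{2\tau'^2}{\beta(s+\tau')}\le\frac{2\tau_k^2}{\beta(s+\tau_k)}\le\frac{24B}{\beta\sqrt k}.$$

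Theorem 1 gives

$$R_T/n\le B\sqrt K\,(16dLD+LD+120/\beta)\le(2d+121)B\sqrt K/\beta.$$

Finally, $\frac23B(K-1)^{3/2}\le T$ implies $\sqrt K\le1+(3T/(2B))^{1/3}$. ∎

### C. A MATCHING LOWER BOUND FOR LEAST SQUARES

*Theorem 3:* Let every $\mathcal X_i$ be the centered ball of radius $\rho\in(0,1]$. Let $\ell\ge2$ be an even integer with $\ell^3\le\rho^2T/(2Bm^2)$. Suppose that $\Gamma$ contains $J$ vertex-disjoint shortest paths with $2\ell$ edges each. Let $G(t)$ contain all arcs between neighbors when $B$ divides $t$, and no arcs otherwise.

For every algorithm there is a loss sequence, satisfying Assumption 2 with $\alpha=1/18$ and $L=9$, such that

$$\mathbb ER_T\ge\frac{JmB\ell^2}{1024}.\tag{11}$$

Each loss is the square of an affine function. For $m=1$, the losses have fixed design.

*Proof:* We prove (11) for a random loss sequence independent of the algorithm. Averaging then gives a fixed sequence.

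*Step 1: The losses.* Group the rounds into slots of $B$ rounds, and the slots into episodes of $\ell$ slots. Let

$$N=\Big\lfloor\frac T{m\ell B}\Big\rfloor\ge\frac{m\ell^2}{\rho^2}\ge4.$$

Assign $N$ episodes to each of the $m$ coordinates.

Consider one of the paths, $v_0,\dots,v_{2\ell}$. For $1\le a\le\ell-1$, let $\xi_a$ be the currently assigned coordinate of $x_{v_{2a}}$. Put $\xi_a=0$ for all other integers $a$. For $e=1,\dots,\ell$, agent $v_{2e-1}$ receives the loss

$$(\xi_e-\xi_{e-1}-b_e)^2,\qquad b_e\in\{0,\pm1\}.$$

Agents not in an odd position on a path receive the zero loss. The residuals are at most $3$ in absolute value, which gives the stated $\alpha$ and $L$ by Remark 1.

Independently for each path and episode, draw uniform signs $\sigma,\eta$ and a uniform integer $\nu_0\in\{-\ell,\dots,2\ell\}$, all three independent. In slot $k$ of the episode, let $\nu_k=\nu_0+\sigma k$ and

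$$b_e=\begin{cases}\eta\,\mathbf 1[e>\nu_k],&\sigma=1,\\ \eta\,\mathbf 1[e\le\nu_k],&\sigma=-1.\end{cases}$$

Thus a front moves along the path in direction $\sigma$ and switches the measurements from $\eta$ to $0$. Fewer than $m\ell B$ rounds remain after the last episode. In them, use the first coordinate and $b_e=0$.

Call $F_t(x)-F_t(0)$ the *excess* of $x$. By telescoping, a path contributes

$$\sum_{e=1}^\ell(\xi_e-\xi_{e-1})^2+2\sigma\eta\,\xi_{\nu_k}\tag{12}$$

to the excess in each round of slot $k$.

*Step 2: The algorithm has nonnegative expected excess.* Fix a path, an episode, a slot $k$ and $a\in\{1,\dots,\ell-1\}$. Condition on all randomness, including the algorithm's, except the pair $(\sigma,\nu_0)$ of this path and episode. The event $\nu_k=a$ consists of the two equally likely outcomes $(1,a-k)$ and $(-1,a+k)$. We show that $v_{2a}$ makes the same decisions during slot $k$ under both.

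Call an agent *affected* if its history differs between the two outcomes. In slot $k-j$, where $0\le j<k$, both outcomes give $b_e=\eta$ for $a-j<e\le a+j$. The losses in that slot therefore differ only at distance at least $2j+1$ from $v_{2a}$.

We claim that, at the start of slot $k-j$, every affected agent is at distance at least $2j+2$ from $v_{2a}$. This holds for the first slot of the episode, when no agent is affected.

Suppose it holds for slot $k-j$. Before the last broadcast of the slot, agents with zero loss learn nothing, and only their decisions enter the losses. A newly affected agent must therefore have a differing loss or a neighbor that was affected at the start of the slot. In either case its distance is at least $2j+1$. The last broadcast lowers this bound to $2j$, which proves the claim for the next slot.

For $j=0$, the same argument shows that $v_{2a}$ is unaffected whenever it decides in slot $k$. The two outcomes have opposite $\sigma$, so $\mathbb E[\sigma\eta\xi_a\mathbf 1[\nu_k=a]]=0$. Summing over $a$ shows that (12) has nonnegative expectation. The excess in the remaining rounds is also nonnegative.

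*Step 3: A comparator with negative excess.* Let $\psi(a)=\max\{0,\min\{a,\ell-a\}\}$. For each path and episode, set

$$Z=\sigma\eta\sum_{k=1}^\ell\psi(\nu_k).$$

Given $\sigma$, each $\nu_k$ is uniform on $3\ell+1$ consecutive integers that include $0,\dots,\ell$. Since $\sum_a\psi(a)=\ell^2/4$,

$$\mathbb E|Z|=\frac{\ell^3}{4(3\ell+1)}\ge\frac{\ell^2}{16}.$$

For a given path and coordinate, let $S$ be the sum of $Z$ over its $N$ episodes. The signs $\sigma\eta$ are uniform and independent of the magnitudes $|Z|$. Jensen's inequality conditional on these signs, followed by (1), gives

$$\mathbb E|S|\ge\frac{\ell^2}{16}\sqrt{N/2}.$$

On this path and coordinate, let the comparator be $\xi_a=\theta\psi(a)$ with $\theta=-\operatorname{sign}(S)/(32\sqrt N)$. Set all remaining variables to zero. Every coordinate has magnitude at most $\ell/(64\sqrt N)\le\rho/\sqrt m$, so the comparator is feasible.

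By (12), its excess over these $N$ episodes is $B(N\ell^2\theta^2+2\theta S)$. The remaining rounds add at most $mB\ell^2/(1024N)$ per path. Its expected total excess is therefore at most

$$-JmB\ell^2\Big(\frac1{256\sqrt2}-\frac{1+1/N}{1024}\Big)\le-\frac{JmB\ell^2}{1024}.$$

Together with Step 2, this proves (11). ∎

*Remark 4:* The measurements persist for about $\ell$ slots, and the agents can see this. They cannot exploit it, because the linear term of the total loss is concentrated at the front. Its sign depends on the direction of the front, and no message can announce that direction in time.

### D. MINIMAX REGRET OF EVERY BOUNDED-DEGREE NETWORK

In this subsection every $\mathcal X_i$ is the unit ball, $\alpha=L=1$ and $n\ge2$. Let $R^*(\Gamma,T)$ be the infimum over algorithms of the worst-case expected regret under Assumptions 2 and 3. Algorithms may know $\Gamma$ and send unlimited messages.

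For nonempty $P\subseteq V$, put $\delta_P=1+\max_{i,j\in P}\operatorname{dist}(i,j)$. Define

$$\Psi(\Gamma,T)=\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(\delta_P|P|+|\partial P|\sqrt{\delta_PT}\Big),\tag{13}$$

where $\mathcal P$ ranges over the partitions of $V$.

For nonempty $A\subseteq V$ and an integer $1\le\ell\le T$, let $U(A,\ell)$ be the set of vertices within distance $2\ell$ of $A$. Define

$$\Phi(A,\ell)=\min_{S\subseteq U(A,\ell)}\Big(\ell\,|A\setminus S|+\sqrt{\ell T}\,|\partial S|\Big).$$

*Lemma 3:* Let $\kappa=1/(18d)$. Then $R^*\ge\kappa n$, and $R^*\ge\kappa\Phi(A,\ell)/4$ for all such $A$ and $\ell$.

*Proof:* Let all arcs between neighbors always be present, and let $\xi_i$ be the first coordinate of $x_i$. For the first bound, use the losses $\kappa(\xi_i-\sigma)^2$ in round one, with a common uniform sign $\sigma$, and zero losses afterwards.

For the second bound, write $U=U(A,\ell)$. If $U=V$, then $\Phi=0$. Otherwise, connect a source to each vertex of $A$ with capacity $\sqrt{\ell/T}$. Give each edge of $\Gamma$ unit capacity, and make $V\setminus U$ the sinks. By the max-flow min-cut theorem, there is a flow of value $\mu=\Phi(A,\ell)/\sqrt{\ell T}$.

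Let $a_i$ be the flow supplied to $i$, with $a_i=0$ outside $A$. Let $c_w$ be the flow absorbed at a sink $w$. Decomposing the flow into paths gives

$$\Big|\sum_ia_i\xi_i-\sum_{w\notin U}c_w\xi_w\Big|\le\sum_{\{i,j\}\in\Gamma}|\xi_i-\xi_j|.\tag{14}$$

Form $N=\lfloor T/\ell\rfloor$ blocks of $\ell$ rounds, with independent uniform signs $\sigma_k$. In block $k$, use

$$f_{t,i}=\kappa\Big[(a_i\xi_i-\sigma_k)^2+\sum_{j\in N_i,\,j>i}(1+|\xi_i-\xi_j|)^2\Big].$$

Use zero losses after the last block. Remark 1 shows that Assumption 2 holds with $\alpha=L=1$. By (14),

$$F_t(x)-F_t(0)\ge-2\kappa\sigma_k\sum_{w\notin U}c_w\xi_w.$$

Only losses of agents in $A$ depend on $\sigma_k$. Information moves at most two edges per round, one through a subgradient and one through a broadcast. Decisions outside $U$ during block $k$ are thus independent of $\sigma_k$. The algorithm therefore has nonnegative expected excess.

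Now take the comparator with $\xi_i=\frac12\operatorname{sign}(\sum_k\sigma_k)$ for all $i$. We have $\sum_ia_i^2\le\mu\sqrt{\ell/T}$ and $N\ge T/(2\ell)$. By (1), its expected excess is at most

$$\kappa\Big(\frac T4\sum_ia_i^2-\mu\ell\sqrt{N/2}\Big)\le-\frac{\kappa\mu\sqrt{\ell T}}4=-\frac{\kappa\Phi(A,\ell)}4.$$

This proves the second bound. ∎

*Lemma 4:* Suppose that $\Lambda\ge n$ and $\Lambda\ge\Phi(A,\ell)$ for all $A,\ell$. With $\chi=1+\log_2n$,

$$\Psi(\Gamma,T)\le(39+2d)\chi^3\Lambda.$$

*Proof:* *Step 1: One scale.* Fix $\ell\le T$ and put $h=4\ell+1$. We color the vertices by ball growing [16], [17].

To form one color class, start with all uncolored vertices available, and repeat the following until none is available. Choose an available vertex. Find the least $j\ge0$ such that its ball of radius $(j+1)h$ contains at most twice as many available vertices as its ball of radius $jh$. Necessarily $j\le\log_2n$. Color the available vertices of the smaller ball, which form a *piece*, and make the larger ball unavailable.

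Each class colors at least half of the uncolored vertices, so there are at most $\chi$ classes $A_c$. Pieces of one class are at distance greater than $h$. Their $2\ell$-neighborhoods are therefore disjoint and nonadjacent. Each such neighborhood has

$$\delta\le1+2(h\log_2n+2\ell)\le10\ell\chi.$$

Let $S_c$ attain $\Phi(A_c,\ell)$. Put $E_\ell=\bigcup_c\partial S_c$ and $V_\ell=V\setminus\bigcup_cS_c$. Then

$$|E_\ell|\le\frac{\chi\Lambda}{\sqrt{\ell T}},\qquad|V_\ell|\le\frac{\chi\Lambda}\ell.\tag{15}$$

A connected set of $\Gamma-E_\ell$ that meets $S_c$ lies in $S_c$, and hence in the neighborhood of one piece. Thus every connected set of $\Gamma-E_\ell$ either lies in $V_\ell$ or has $\delta\le10\ell\chi$.

*Step 2: All scales.* Let $\ell$ run through the powers of two in $[1,\min\{n,T\}]$ in decreasing order. There are at most $\chi$ such scales. Initially $V$ is the only active set.

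At scale $\ell$, split each active set into the components of its induced subgraph after deleting $E_\ell$. Components contained in $V_\ell$ become final, and the others stay active. After scale $1$, all remaining sets become final.

A set made final at scale $\ell$ has $\delta\le20\ell\chi$, because it lies in a set that stayed active at scale $2\ell$. At the top scale, the same bound holds if $n\le T$, since $\delta\le n<2\ell$.

If $T<n$, split the sets made final at the top scale into singletons instead. By (15), there are at most $2\chi\Lambda/T$ of them. Each costs at most $dT$ in (13), for a total of $2d\chi\Lambda$.

For the other sets, (15) bounds the terms $\delta_P|P|$ by $20\chi^2\Lambda$ per scale. The sets still active after scale $1$ add at most $10\chi n$.

A boundary edge of a set made final at scale $\ell$ belongs to some $E_{\ell'}$ with $\ell'\ge\ell$. Each edge of $E_{\ell'}$ is therefore charged at most $2\sqrt{20\ell'\chi T}$, and this also covers the sets left after scale $1$. By (15), these charges total at most $9\chi^2\Lambda$ per scale. Adding the contributions proves the lemma. ∎

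*Theorem 4:* In the setting of this subsection, there are constants $c_1=c_1(d)>0$ and $c_2=c_2(d,m,B)$ such that, for every connected $\Gamma$ with $|N_i|\le d$ and every $T\ge1$,

$$c_1\frac{\Psi(\Gamma,T)}{\log^3n}\le R^*(\Gamma,T)\le c_2\,\Psi(\Gamma,T)\log(1+T).$$

*Proof:* The lower bound follows from Lemmas 3 and 4 with $\Lambda=4R^*/\kappa$.

For the upper bound, fix a partition attaining (13) and one of its sets $P$. Call $i$ *inner* if $N_i\subseteq P$. Call it a *border* index if $N_i$ meets both $P$ and its complement. There are at most $|P|$ inner and $2|\partial P|$ border indices.

For these indices, let $\nabla^P_{t,i}$ be the restriction of $\nabla_{t,i}$ to the variables of $P$, padded with zeros. Use Lemma 1 for losses inner to some set, and convexity for all others. The regret against a joint decision $u$ is then at most the sum over $P$ of

$$R_P=\sum_t\Big[\sum_i(\nabla^P_{t,i})^\top(x_P(t)-u_P)-\frac\beta2\sum_{i\text{ inner}}\big((\nabla^P_{t,i})^\top(x_P(t)-u_P)\big)^2\Big].$$

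The agents of $P$ use phases of length $\tau=B\delta_P$. Every inner or border index is within distance $\delta_P$ of all of $P$. Flooding therefore delivers the subgradients of phase $k$ to all of $P$ before phase $k+2$.

Let $g_i(k)$ be the sum of $\nabla_{t,i}^P$ over phase $k$. Give each index a matrix $H_i(k)$ on the variables in $N_i\cap P$. For inner $i$, start from $\tau I$ and update as in Algorithm 1. For border $i$, keep $H_i(k)=\sqrt{\tau T}\,I$. Pad these matrices with zeros, and put $\bar H=\sum_iH_i\succ0$ and $\bar g=\sum_ig_i$.

From a common initial point, all agents of $P$ compute

$$x_P^{(k+2)}=\Pi^{\bar H(k+2)}_{\prod_{j\in P}\mathcal X_j}\big(x_P^{(k)}-\bar H(k+2)^{-1}\bar g(k)\big),$$

and they play $x_P^{(k)}$ in phase $k$. Expanding $\|x_P^{(k+2)}-u_P\|^2_{\bar H(k+2)}$ and telescoping gives

$$2R_P\le\sum_{k=1}^2\|x_P^{(k)}-u_P\|^2_{\bar H(k)}+\sum_k\|\bar g(k)\|^2_{\bar H(k+2)^{-1}}.$$

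With each $H_i$ inverted on its own variables,

$$\|\bar g\|^2_{\bar H^{-1}}=\max_z\sum_i\big(2g_i^\top z-z^\top H_iz\big)\le\sum_i\|g_i\|^2_{H_i^{-1}}.$$

The calculation for (10) shows that an inner index contributes at most $2\tau D^2+4\tau M$ to $2R_P$. A border index contributes at most $(2D^2+1)\sqrt{\tau T}$, because $\sum_k\|g_i(k)\|^2\le\tau T$. Sum over $P$, with $D=2\sqrt d$. ∎

*Remark 5:* A coordinator that sees all subgradients immediately can run this update with $P=V$ and $\tau=1$. Its regret per agent is $\mathcal O(\log T)$. The polynomial lower bound in Theorem 3 is therefore caused by the locality of communication.

## IV. EXAMPLES

The examples are analytical. Degrees are fixed throughout.

*Example 1 (sensor networks).* The losses of Theorem 3 describe sensors that measure the offset between two neighbors. Let $\Gamma$ be a path, or a grid of fixed dimension, with side at least $3T^{1/3}$. Suppose that $\rho^2T\ge16Bm^2$, and take the largest $\ell$ allowed in Theorem 3. Cutting parallel grid lines into segments gives $J\ge n/(5\ell)$. Every algorithm therefore has worst-case regret per agent

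$$\Omega\big((\rho^2mB^2T)^{1/3}\big).$$

If $\rho^2T\ge16Bm^2\log^2(1+T)$, bound (8) for the same parameters is

$$\mathcal O\big((\rho^2mB^2T\log T)^{1/3}\big).$$

In this range, Algorithm 1 is optimal jointly in the radius, dimension, intercommunication interval and horizon, up to a factor $(\log T)^{1/3}$. For fixed design with $m=\rho=1$ and the constants of Theorem 3, bound (9) closes the gap. The minimax regret per agent is then $\Theta((B^2T)^{1/3})$ for $T\ge16B$.

*Example 2 (consensus).* As in [1], let all agents share a decision set $\mathcal X$, and let agent $i$ have Lipschitz exp-concave losses $h_{t,i}$ of its own decision. Define

$$R_T^{\rm loc}=\sum_{t,i}h_{t,i}(x_i(t))-\min_{x\in\mathcal X}\sum_{t,i}h_{t,i}(x),\qquad\mathcal D_T=\sum_t\sum_{\{i,j\}\in\Gamma}\|x_i(t)-x_j(t)\|.$$

The first quantity is the regret used in [1]. Apply Algorithm 1 to

$$f_{t,i}=h_{t,i}(x_i)+\sum_{j\in N_i,\,j>i}(1+\|x_i-x_j\|)^2.$$

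By Remark 1, these losses are Lipschitz and exp-concave with constants independent of $n$. Their subgradients require the neighbors' decisions, which are constant within a phase and can be appended to the messages. Under Assumption 3, Theorem 2 gives

$$R_T^{\rm loc}+2\mathcal D_T\le R_T=\mathcal O\big(n(T\log T)^{1/3}\big).$$

Conversely, the proof of Lemma 3 uses only the part $2|\xi_i-\xi_j|$ of the edge losses, and its comparator is in consensus. With $\mathcal X=[-1,1]$ and $h_{t,i}=(a_i\xi_i-\sigma_k)^2$, it shows that every algorithm has

$$\mathbb E[R_T^{\rm loc}+2\mathcal D_T]\ge\Phi(A,\ell)/4.$$

On a path with $n\ge6T^{1/3}$, take $\ell=\lfloor T^{1/3}\rfloor$. Let $A$ consist of $\lfloor n/(6\ell)\rfloor$ intervals of $\ell$ vertices, each followed by a gap of $5\ell$ vertices. Every gap contains a vertex outside $U(A,\ell)$.

For each interval, a set $S\subseteq U(A,\ell)$ either misses it, at cost $\ell^2$, or has a boundary edge before the next vertex outside $U(A,\ell)$, at cost $\sqrt{\ell T}\ge\ell^2$. Hence $\Phi(A,\ell)\ge n\ell/12$. In particular, no algorithm makes both the regret and the disagreement logarithmic per agent with constants independent of $n$.

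*Example 3 (effect of the topology).* Work in the setting of Theorem 4, and let $\Delta$ be the diameter of $\Gamma$.

Suppose that $\Gamma$ is vertex-transitive and $\delta_P\le\Delta$. Apply a uniform random automorphism to a shortest path with $\delta_P$ edges. Its image starts in $P$ with probability $|P|/n$, and in that case it must cross $\partial P$. Each vertex of the image is uniform, so a union bound gives $|P|\le\delta_P|\partial P|$. The cost per vertex of $P$ in (13) is therefore at least $\delta_P+\sqrt{T/\delta_P}\ge T^{1/3}$. By Theorems 2 and 4, $R^*/n$ equals $\min\{\Delta,T^{1/3}\}$ up to polylogarithmic factors in $n$ and $T$.

On a complete binary tree, take as parts the bottom subtrees with $\lceil\log_2(1+T)\rceil$ levels, and make the other vertices singletons. There are at most $n/T$ parts of each kind. If the tree has fewer levels, use a single part. This gives $\Psi=\mathcal O(n\log(1+T))$, so $R^*/n=\mathcal O(\log^2(1+T))$ for trees of every size.

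## V. CONCLUSION

For locally coupled Lipschitz exp-concave losses on bounded-degree networks with bounded intercommunication intervals, the best size-independent regret per agent has exponent $1/3$. Exp-concavity thus improves on plain convexity, but it cannot replace strong convexity at scale. Private Newton matrices and short broadcasts attain this exponent. With unlimited messages, a partition problem determines up to polylogarithmic factors which networks permit less regret.

Two questions remain open. One is whether the factor $(\log T)^{1/3}$ is necessary beyond fixed design. The other is whether the bound of Theorem 4 can be reached with short messages and without knowledge of the graph.
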